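# Which Learners Can Afford to Be Lenient? A Classification of Optimistic Evaluation in Cooperative Multiagent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lenient learners evaluate an action optimistically, so that it is not blamed for the mistakes of teammates. This paper determines which evaluation rules preserve the convergence of cooperative learning in the two standard evolutionary game theoretic models. The coevolutionary model is free of cycles in all coordination games if and only if mixing equally valued reward distributions leaves their value unchanged. Among smooth rules, the Boltzmann Q-learning model is free of cycles if and only if the rule is an exponential mean. The maximum of $N$ rewards, on which the existing theory of lenience rests, fails both tests. For every $N\ge2$, it can lead two randomly initialized learners from nearly the best reward of a deterministic game to nearly the worst. In contrast, we prove that a coevolutionary algorithm with hysteretic evaluation and finite populations performs almost as well as any reward level that has probability $\eta$ under its initial distribution. Its resources are polynomial in $1/\eta$, the number of agents and the inverse error tolerances. This guarantee allows arbitrary action sets, multiple optima and stochastic rewards.

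**Keywords:** multiagent learning, lenience, cooperative coevolution, Q-learning, evolutionary game theory, Lyapunov functions

## 1. Introduction

Agents that learn concurrently from a shared reward face a basic difficulty: a good action may look bad because the teammates have not yet learned to complement it. Learners that average their rewards are therefore drawn to forgiving but mediocre solutions, a pathology known as relative overgeneralization (Wiegand, 2004). The usual remedy is optimism. Distributed, lenient and hysteretic learners all give low rewards less weight than high ones (Lauer and Riedmiller, 2000; Panait et al., 2006; Matignon et al., 2007; Wei and Luke, 2016).

Panait, Tuyls and Luke (2008) gave this remedy a formal basis. They replaced the average in the replicator equations by the expected maximum of $N$ rewards. For a fixed deterministic game with two agents and a unique optimum, they proved that infinite populations reach the optimum with high probability once $N$ is large enough. Their experiments suggested that the amount of lenience matters far more than the learning algorithm. Their stated goal was a foundation for algorithms with optimality guarantees in richer domains.

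Such a foundation must account for what optimism gives up. Averaging learners all climb one function, the expected team reward. Optimistic learners need not climb anything. Consider agents that use the better of two rewards. A fair coin paying 0 or 1 is worth $3/4$ to them, and so is a sure reward of $3/4$. An even mixture of the two is worth $13/16$. An agent whose own action selects between the coin and the sure reward thus values the current play at $3/4$, while a teammate who sees only the mixture values it at $13/16$. The two agents receive identical rewards, yet they disagree about what would be an improvement.

This paper identifies the forms of lenience that keep cooperative learning convergent, and shows what they guarantee.

- In the coevolutionary model, a rule either increases along all trajectories of all coordination games, or produces cycles in a $2\times2$ game. The first case holds exactly when the disagreement above cannot occur (Theorem 1).
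- With the maximum of $N$ rewards, the disagreement can cost the team almost its entire reward, for every $N\ge2$ (Theorem 2).
- In the Q-learning model, the only smooth rules that never cycle are the exponential means (Theorem 3). The two learning algorithms therefore tolerate different kinds of lenience.
- With hysteretic evaluation, a finite coevolutionary algorithm has an optimality guarantee in every coordination game (Theorem 4 and Corollary 1).

Section 2 presents the models and earlier work, and Section 3 defines evaluation rules. Sections 4 and 5 classify the rules for the two models. Section 6 treats finite populations, and Section 7 discusses the results and their limits.

## 2. Background

### 2.1 Coordination Games and Replicator Models

A *law* is a finitely supported probability distribution on $[0,1]$. We write $\delta_r$ for the sure reward $r$, and $\mathcal P(T)$ for the simplex of laws supported in a finite set $T$.

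A *coordination game* has $k$ agents with finite action sets. It assigns a law $L(a)$ to each joint action $a$, and all agents receive the same reward drawn from this law. A state $x=(x_1,\dots,x_k)$ gives each agent a distribution over its actions. Let $L(x)$ be the law of the reward when the agents choose independently, and let $L_{p,i}(x)$ be its law when agent $p$ plays $i$. The latter does not depend on $x_p$, and for every $p$,

$$L(x)=\sum_i x_{p,i}L_{p,i}(x).\tag{1}$$

Given a function $V$ on laws, the *fitness* of an action is $u_{p,i}=V(L_{p,i}(x))$. We study the system

$$\dot x_{p,i}=x_{p,i}\Big(f_{p,i}-\sum_jx_{p,j}f_{p,j}\Big),\qquad f_{p,i}=u_{p,i}-\tau\ln x_{p,i}.\tag{2}$$

For a temperature $\tau>0$, this is the *Q-learning model* of Tuyls et al. (2003) and Panait et al. (2008), with time rescaled. We consider it on interior states. For $\tau=0$ it is the *coevolutionary model*, the limit as $\Lambda\to\infty$ of fitness proportional selection,

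$$x^{(t+1)}_{p,i}\ \propto\ x^{(t)}_{p,i}\,(\Lambda+u_{p,i}).\tag{3}$$

For the maximum of $N$ rewards, Equation 3 is the coevolutionary model of Panait et al. (2008), with $\Lambda$ added to every reward.

### 2.2 Earlier Guarantees

When $V$ is the mean, both versions of Equation 2 have Lyapunov functions (Hofbauer and Sigmund, 1998; Coucheney et al., 2015). For the maximum of $N$ rewards, the closest results are the infinite-population guarantees of Panait et al. (2008) and Panait (2010). Exponential optimism has been studied by Zhang et al. (2025) and Li (2026), and Sinha et al. (2026) prove that it improves monotonically under sequential policy updates. Liang et al. (2026) study fictitious play with nonlinear evaluations in two-action games. We know of no earlier necessary and sufficient condition on $V$ for either model.

Some purpose-built protocols are known to find optimal joint policies. They use, for example, running maxima in deterministic domains (Lauer and Riedmiller, 2000) or exploration phases in stochastic ones (Yongacoglu et al., 2022). Our subject is what ordinary selection achieves.

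Several tools come from decision theory. The consistency condition below is the *betweenness* axiom of Dekel (1986) and Chew (1989). It also arises in the dynamic consistency of risk measures (Weber, 2006) and in forecast elicitation (Gneiting, 2011). Green (1987) studied how an outsider can exploit a single decision maker with nonlinear preferences. In Theorem 2, two teammates do this to one another.

## 3. Lenient Learners and Their Evaluation Rules

**Definition 1** *An* evaluation rule *is a function $V$ from laws to $[0,1]$ such that $V(\delta_r)=r$, $V$ is strictly increasing under first-order stochastic dominance, and $V$ is Lipschitz on each $\mathcal P(T)$. It is* consistent *if $V(A)=V(B)=v$ implies $V(\lambda A+(1-\lambda)B)=v$ for all $\lambda\in[0,1]$.*

Three families of rules will recur.

The *maximum rule* is the expected maximum of $N$ independent rewards. If $L$ has distribution function $F$, then

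$$V(L)=\int_0^1\big(1-F(t)^N\big)\,dt .$$

This rule is $N$-Lipschitz in total variation. For $N\ge2$ it is strictly concave in $L$, and hence inconsistent.

An *incremental rule* is the value at which the update $Q\leftarrow Q+\alpha\,\psi(R-Q)$ has no expected drift (compare Shen et al., 2014). Here $\psi$ is convex on $[-1,1]$, $\psi(0)=0$, and the slopes of $\psi$ lie in $[1/N,1]$. Thus $V(L)$ is the root in $v$ of $H(L,v)=\mathbb E_L\,\psi(R-v)$. The slope bounds give

$$H(L,v)=\kappa\cdot(V(L)-v)\quad\text{for some }\kappa=\kappa(L,v)\in[1/N,1].\tag{4}$$

These rules are consistent because $H$ is linear in $L$. The *hysteretic rule* has $\psi(d)=\max(d,d/N)$. It describes a learner that scales downward updates by $1/N$, or performs them only with probability $1/N$. Its value is an expectile (see Rowland et al., 2021).

The *exponential rule* is $V(L)=\beta^{-1}\ln\mathbb E_L\,e^{\beta R}$, read as the mean when $\beta=0$. For $\beta>0$ it is incremental, with $\psi(d)=(e^{\beta d}-1)/(\beta e^\beta)$ and $N=e^{2\beta}$.

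The following lemma is a form of the known representation of betweenness (Dekel, 1986). We include its short proof.

**Lemma 1** *Let $V$ be consistent, let $T\supseteq\{0,1\}$ be finite, and let $0<v<1$. There is an affine function $\varphi$ on $\mathcal P(T)$ such that $\varphi(L)$ always has the same sign as $V(L)-v$.*

**Proof** Suppose $V(A)\le V(B)$. By continuity, some mixture $A'$ of $A$ and $\delta_1$ has value $V(B)$. Since $A'$ dominates $A$, consistency shows that every mixture of $A$ and $B$ has value at most $V(B)$. Symmetrically, its value is at least $V(A)$.

The sets $\{V<v\}$ and $\{V>v\}$ are therefore convex. They are also nonempty, disjoint and relatively open. Choose a nonconstant affine $\varphi$ that is nonpositive on the first and nonnegative on the second. Both sets have interior points, so $\varphi$ takes both signs.

If $V(L)>v$ and $\varphi(L)=0$, a small move toward a law with $\varphi<0$ gives a contradiction. Hence $\varphi>0$ on $\{V>v\}$, and likewise $\varphi<0$ on $\{V<v\}$. A law of value $v$ is a limit of both sets, by mixing it with $\delta_1$ or $\delta_0$. So $\varphi$ vanishes there. ■

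## 4. Evaluation Rules for Cooperative Coevolution

Throughout this section $\tau=0$. A *cycle* is a nonconstant periodic trajectory.

**Theorem 1** *For any evaluation rule $V$, the following are equivalent.*

1. *$V$ is consistent.*
2. *In every coordination game, $V(L(x(t)))$ strictly increases along every nonconstant trajectory.*
3. *In every coordination game, every limit point of every trajectory is a rest point.*
4. *No $2\times2$ coordination game has a cycle.*

*If these conditions fail, then in some $2\times2$ game the states lying on cycles have positive measure.*

**Proof** $(1\Rightarrow2)$ Suppose $x=x(t)$ is not a rest point, and let $v=V(L(x))$. Then $0<v<1$, since otherwise all actions in use would have the same sure reward. Take $\varphi$ from Lemma 1, with $T$ containing the rewards of the game. By Equation 1, $\sum_ix_{p,i}\varphi(L_{p,i})=0$ for each $p$. Writing $\bar u_p=\sum_ix_{p,i}u_{p,i}$, we obtain at time $t$

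$$\frac{d}{dt}\varphi(L(x))=\sum_{p,i}x_{p,i}(u_{p,i}-\bar u_p)\varphi(L_{p,i})=\sum_{p,i}x_{p,i}(u_{p,i}-v)\varphi(L_{p,i}).$$

Every term of the last sum is nonnegative. At least one is positive, because some action in use has fitness different from $v$. Thus $V(L(x(t')))>v$ for all $t'$ slightly larger than $t$. A continuous function with this property at every time is strictly increasing.

$(2\Rightarrow3\Rightarrow4)$ The limit set of a trajectory is invariant, and $V(L(x))$ is constant on it. It therefore consists of rest points, which excludes cycles.

$(4\Rightarrow1)$ Suppose $V(A)=V(B)=v$, but $C=\lambda A+(1-\lambda)B$ has a different value. Then $0<v<1$. Choose $w$ strictly between $v$ and $V(C)$. For small $s>0$, put $A'=(1-s)A+s\delta_1$ and consider the game

$$\begin{bmatrix}A'&\delta_{w-s}\\ B&\delta_w\end{bmatrix}.$$

Let $x$ and $y$ be the probabilities of the first row and the first column, and let $X$ and $Y$ be their log-odds. Then $\dot X=f(y)$ and $\dot Y=g(x)$, where $f$ and $g$ are the two fitness differences.

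We have $f(0)<0<f(1)$. For small $s$, both $g(0)$ and $g(1)$ have the sign of $v-w$, while $g(\lambda)$ has the opposite sign. In either case there are $x_1<x_2$ and $y_1<y_2$ in $(0,1)$ with

$$g(x_1)>0>g(x_2),\qquad f(y_1)<0<f(y_2).$$

The function $\mathcal H=\int f\,dY-\int g\,dX$ is conserved. By these inequalities, its minimum over the corresponding rectangle is strictly below its minimum over the boundary. Choose a level between these two minima. Inside the rectangle, let $O$ be the component of the strict sublevel set that contains a minimizer. Then $O$ is bounded, open and invariant, and $\mathcal H$ is not constant on it.

The flow preserves area in $(X,Y)$, so almost every point of $O$ is recurrent by Poincaré's theorem. By Poincaré–Bendixson theory, a recurrent point of a planar flow is stationary or periodic. The nonstationary points of $O$ form a nonempty open set, so the states on cycles have positive measure. ■

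In particular, if consistent learners converge to a joint action of a deterministic game, its reward is at least $V(L(x(0)))$. Their initial optimistic estimate is a lower bound on the outcome. The maximum rule has no such property, even approximately.

### 4.1 How Far the Maximum Rule Can Fall

We build a two-agent game by adding one rare action at a time. Call the actions *rows* and *columns*, and write states as $(x,y)$.

**Lemma 2** *Suppose an interior trajectory converges to $(x^*,y^*)$, with supports $I$ and $J$. Add a new row $e$, and assume the following.*

- *(a) Against $y^*$, row $e$ is strictly fitter than all old rows, and the rows in $I$ are strictly fitter than the other old rows.*
- *(b) Against $(1-z)x^*+ze$, for every $z\in[0,1]$, the columns in $J$ are strictly fitter than the other columns.*
- *(c) The rows in $I$ have equal fitness whenever $y$ is supported in $J$. The columns in $J$ have equal fitness whenever $x$ is supported in $I\cup\{e\}$.*

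*If $e$ is given a sufficiently small positive initial mass, the new trajectory converges to $(e,y')$, where $y'$ has support $J$ and is as close to $y^*$ as desired. The same holds with rows and columns exchanged.*

**Proof** Let $z$ be the mass of $e$, and let $\bar x$ be $x$ conditioned on the old rows. While $(\bar x,y)$ lies in a small neighborhood of $(x^*,y^*)$, the inequalities in (a) and (b) hold with a margin $\gamma>0$, uniformly in $z$. During this time the quantity

$$m=\frac{\bar x(I^c)}{\bar x(I)}+\frac{y(J^c)}{y(J)}$$

satisfies $\dot m\le-\gamma m$. By (c) and the Lipschitz property, the log-ratios of masses within $I$ and within $J$ change at rate $O(m)$. The displacement of $(\bar x,y)$ after a time $t_0$ is therefore $O(m(t_0))$.

Consequently, if $(\bar x,y)$ is close enough to $(x^*,y^*)$ at time $t_0$, it never leaves the neighborhood and converges to a nearby point with the same supports. Meanwhile the log-odds of $z$ grow at rate at least $\gamma$. Continuous dependence on the initial state provides the required closeness: first choose $t_0$ large, and then choose the initial mass of $e$ small. ■

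**Theorem 2** *Let $N\ge2$ and $0<\varepsilon<1$. There is a two-agent game with deterministic rewards in $[0,1]$ and a unique optimum that has the following property. If the initial populations are drawn independently and uniformly from their simplices, then with probability at least $1-\varepsilon$ the expected reward starts above $1-\varepsilon$ and, under the maximum rule, converges to a value below $\varepsilon$. This holds for Equation 2 with $\tau=0$, and for Equation 3 with any sufficiently large $\Lambda$.*

**Proof** Fix the constants

$$s=\frac\varepsilon4,\qquad d=\frac{s\,4^{-N}}8,\qquad h=\frac{7d}{1-2^{-N}},\qquad \kappa=\frac s{2N},\qquad\theta=\frac{\kappa d}4 .$$

*Step 1: two laws.* For $s\le v\le1-s$, let

$$A=\tfrac12\delta_{v-2^{-N}s}+\tfrac12\delta_{v+h},\qquad B=\tfrac14\delta_{v-s}+\tfrac14\delta_v+\tfrac12\delta_{v+h}.$$

All these rewards lie in $[0,1)$. From $V=v+\int_v^1(1-F^N)-\int_0^vF^N$ we obtain, for every $z\in[0,1]$,

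$$V((1-z)\delta_v+zA)=V((1-z)\delta_v+zB)=v+h\big(1-(1-z/2)^N\big)-8dz^N.\tag{5}$$

In particular, $V(A)=V(B)=v-d$. For the even mixture of $A$ and $B$,

$$\int_0^vF^N=8d\big[(1-2^{-N})2^{-N}+(3/4)^N\big]\le6d,$$

so this mixture has value at least $v+d$. We also use the fact that a law with mass at least $z$ at zero has value at most $1-z^N\le N(1-z)$.

*Step 2: descent with random rewards.* Call $v$ *reached* if some game has an interior trajectory converging to a joint action $(r,c)$ at which:

- the reward law is $\delta_v$;
- all other rows have fitness below $v$;
- all other columns have fitness at most $v-d+\theta$.

The $1\times1$ game with reward $1-s$ reaches $1-s$. We show that if $v\in[s,1-s]$ is reached, then so is $v-\theta$.

Split $c$ into two identical columns $c_A,c_B$, each with half its mass. Add a row $r'$ that yields $A$ against $c_A$, $B$ against $c_B$, and zero against all other columns. We check the conditions of Lemma 2. Condition (a) holds because the even mixture is worth at least $v+d$. Condition (c) is Equation 5. For (b), concavity gives $c_A$ and $c_B$ fitness at least $v-dz$, while the other columns have fitness at most

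$$\min\{v-d+\theta,\ N(1-z)\}.$$

If $1-z\ge\kappa$, the first bound is below $v-dz$. Otherwise the second is below $s/2<v-d$. The learners therefore converge to $r'$ and a nearly even mixture of $c_A,c_B$. We may assume that $r'$ has fitness at least $v+d/2$ against this mixture.

Now add a column $c'$ that yields the sure reward $v-\theta$ against $r'$ and zero against all other rows. Apply Lemma 2 with the roles exchanged. Conditions (a) and (c) hold because $v-\theta>V(A)=V(B)>0$. When $c'$ has mass $z$, concavity gives $r'$ fitness at least

$$(1-z)(v+d/2)+z(v-\theta),$$

while the other rows have fitness at most $\min\{v,N(1-z)\}$. If $1-z\ge\kappa$, the displayed quantity exceeds $v$. Otherwise $N(1-z)<s/2<v-\theta$. So (b) holds, and the learners converge to $(r',c')$. There the other rows have fitness zero and the other columns have fitness at most $v-d$. Thus $v-\theta$ is reached.

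Repeat this until the reached value $v$ first falls below $s$, and call the final column $c^*$. Add a last row $r^*$ that yields $v+\theta$ against $c^*$ and zero otherwise. Lemma 2 applies again, since $c^*$ keeps fitness at least $v$ while the other columns stay below $v$. The trajectory now converges to $(r^*,c^*)$, whose reward is $v+\theta<2s$. Every unilateral deviation from it gives a sure reward of at most $v$.

Choose all added masses rational, and so small that the original row, and the two copies of the original column together, each start with mass above $1-s$. Call this initial state $(x^0,y^0)$.

*Step 3: deterministic rewards and random initial populations.* Let $n$ be a large common multiple of the denominators. Replace row $i$ by $nx^0_i$ copies and column $j$ by $ny^0_j$ copies. Fill block $(i,j)$ with independent draws $R_{ab}$ from $L(i,j)$. Change one entry in the block of the original joint action to 1, making it the unique optimum.

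Uniform initial populations are obtained by normalizing independent unit exponential weights $\xi_a$ and $\zeta_b$. For each copy $a$ of row $i$, each column class $j$ and each reward value $\varrho$,

$$\frac1n\sum_{b\in j}\zeta_b\mathbf 1[R_{ab}=\varrho]\longrightarrow y_j^0\,L(i,j)(\{\varrho\}).\tag{6}$$

There are $O(n)$ such averages, together with their counterparts for columns. Chernoff's bound and a union bound show that they converge uniformly in probability. The altered entry has a vanishing effect.

Write $x_a\propto\xi_ae^{U_a}$ and $y_b\propto\zeta_be^{W_b}$, where $U$ and $W$ are the accumulated fitnesses. The fitnesses are Lipschitz functions of $(U,W)$ in the maximum norm, with a constant independent of $n$. Assign to every copy the accumulated fitness of its class along the trajectory of Step 2. By Equation 6, this solves the new differential equations with an error tending to zero on any fixed time interval. Grönwall's inequality then shows that the class masses follow the trajectory of Step 2 on that interval. The same argument covers Equation 3 for large $\Lambda$, because its increments $\ln(1+u/\Lambda)=u/\Lambda+O(\Lambda^{-2})$ form an Euler scheme with step $1/\Lambda$.

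Hence, with probability tending to one, the classes $r^*$ and $c^*$ both have mass above $1-\theta/(4N)$ at some fixed time. Whenever this holds, each of their members is fitter than every outside action by at least $\theta/2$. Both masses then increase to one, and the expected reward tends to $v+\theta<\varepsilon$.

The initial expected reward is at least $(1-s)^3-o(1)>1-\varepsilon$, also with probability tending to one. Averaging over the random matrices gives one matrix with the stated property. ■

Theorem 2 is compatible with the theorem of Panait et al. (2008), which chooses $N$ after the game. It shows that no choice of $N\ge2$ is safe across games. In the same game and from the same states, averaging learners under Equation 2 keep their expected reward above $1-\varepsilon$ forever.

## 5. Evaluation Rules for Multiagent Q-Learning

Now let $\tau>0$. Call $V$ *smooth on $T$* if it is three times continuously differentiable in the relative interior of $\mathcal P(T)$, with nowhere vanishing derivative $V'$. Call it *smooth* if this holds for every finite $T\supseteq\{0,1\}$.

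We use the Hopf bifurcation theorem in the following form (see Crandall and Rabinowitz, 1977). Suppose a $C^3$ one-parameter family of vector fields has a rest point at which a simple pair of nonreal eigenvalues crosses the imaginary axis with nonzero speed, while no other eigenvalue lies on that axis. Then cycles exist for parameter values arbitrarily close to the crossing.

Fix an interior law $C\in\mathcal P(T)$. A *direction* is a signed measure on $T$ of total mass zero. Fix a direction $D_0$ with $V'(C)D_0=1$. Given numbers $q_p\in(0,1)$ and directions $E_p$, define

$$A_p=C+(1-q_p)E_p,\qquad B_p=C-q_pE_p,$$

$$W_p=V'(A_p)-V'(B_p),\qquad G_p=(1-q_p)V'(A_p)+q_pV'(B_p),\qquad g_p=G_pD_0 .$$

For small $E_p$, the number $g_p$ is close to 1.

**Lemma 3** *Let $V$ be smooth on $T$. Suppose that no $2\times2\times2$ game with rewards in $T$ has a cycle at any positive temperature. Fix $q_1$ and $q_2$. If $E_1,E_2,D$ and $\tau>0$ are sufficiently small and*

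$$V(A_p)-V(B_p)=\tau\ln\frac{q_p}{1-q_p}\qquad(p=1,2),\tag{7}$$

*then*

$$\frac{W_1E_2+G_1D}{g_1}=\frac{W_2E_1+G_2D}{g_2}.\tag{8}$$

**Proof** Call the two sides $b_{12}$ and $b_{21}$, and suppose they differ. Put $q_3=1/2$ and $E_3=0$. On $\{0,1\}^3$, define the game

$$L(a)=C+\sum_p(a_p-q_p)E_p+\sum_{p<l}(a_p-q_p)(a_l-q_l)D_{pl},$$

where $D_{12}=D+s_{12}D_0$, $D_{13}=s_{13}D_0$ and $D_{23}=s_{23}D_0$. The scalars $s_{pl}$ are chosen below. We extend $D_{pl}$ and $s_{pl}$ symmetrically in their indices.

The log-odds of action 1 obey $\dot X_p=u_{p,1}-u_{p,0}-\tau X_p$. By Equation 7, the state in which each agent $p$ plays 1 with probability $q_p$ is a rest point. Put $c_p=q_p(1-q_p)$. The Jacobian at this point has diagonal entries $-\tau$ and off-diagonal entries

$$(W_pE_l+G_pD_{pl})\,c_l=g_p(b_{pl}+s_{pl})\,c_l,$$

where $b_{pl}=0$ if either index is 3. It is therefore similar to $-\tau I+\Theta$, where $\Theta$ has zero diagonal and $\Theta_{pl}=\sqrt{g_pc_pg_lc_l}\,(b_{pl}+s_{pl})$.

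The number $\alpha=(\Theta_{12}-\Theta_{21})/2$ is nonzero and does not depend on the $s_{pl}$. For a parameter $\sigma>0$, choose these scalars so that

$$\Theta_{13}=\Theta_{31}=\Theta_{23}=\Theta_{32}=-\sigma,\qquad \Theta_{12},\Theta_{21}=\pm\alpha-\sqrt{\sigma^2+\alpha^2}.$$

The characteristic polynomial of $\Theta$ is

$$\lambda^3-3\sigma^2\lambda+2\sigma^2\sqrt{\sigma^2+\alpha^2}.$$

Its constant term exceeds $2\sigma^3$. It thus has one real root $-2\rho<-2\sigma$ and two nonreal roots $\rho\pm i\omega$, where

$$4\rho^3-3\sigma^2\rho=\sigma^2\sqrt{\sigma^2+\alpha^2}.$$

This equation gives $d\rho/d\sigma>0$, and $\rho\to0$ as $\sigma\to0$. Since $\rho>\sigma$, we have $\rho=\tau$ at some $\sigma<\tau$. At that parameter the Jacobian has eigenvalues $\pm i\omega$ and $-3\tau$, and the crossing has nonzero speed.

Near the crossing, the $s_{pl}$ are $O(\tau+|b_{12}|+|b_{21}|)$. All the $L(a)$ are therefore interior laws when the data are small. The Hopf theorem gives a cycle, which is a contradiction. ■

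**Theorem 3** *For a smooth evaluation rule $V$, the following are equivalent.*

1. *$V$ is the exponential rule for some real $\beta$.*
2. *For every coordination game and every $\tau>0$, some continuous function of the state strictly increases along all nonconstant trajectories.*
3. *No $2\times2\times2$ coordination game has a cycle at any $\tau>0$.*

*Moreover, for $N>1$, the maximum rule and the hysteretic rule each have a cycle, at some positive temperature, in a $2\times2\times2$ game with rewards in $\{0,1\}$.*

**Proof** $(1\Rightarrow2)$ For $\beta=0$, take the mean reward plus $\tau$ times the sum of the agents' entropies. Its derivative is the sum over $p$ of the variance of $f_{p,i}$ under $x_p$.

For $\beta\ne0$, put $\gamma=1+\beta\tau$. Let $Z$ and $Z_{p,i}$ be the expectations of $e^{\beta R}$ under $L(x)$ and $L_{p,i}(x)$. Define

$$\Phi(x)=\frac1\beta\Big(\ln Z-\sum_p\frac1\gamma\ln\sum_ix_{p,i}^\gamma\Big).\tag{9}$$

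If $\gamma=0$, replace the $p$th summand by the unweighted average of the $\ln x_{p,i}$. Introduce the probability vectors

$$\mu_{p,i}=\frac{x_{p,i}Z_{p,i}}Z,\qquad\nu_{p,i}=\frac{x_{p,i}^\gamma}{\sum_jx_{p,j}^\gamma}.$$

Then $x_{p,i}\,\partial\Phi/\partial x_{p,i}=(\mu_{p,i}-\nu_{p,i})/\beta$. Also, $f_{p,i}$ equals $\beta^{-1}\ln(\mu_{p,i}/\nu_{p,i})$ up to a term independent of $i$. Hence

$$\dot\Phi=\beta^{-2}\sum_{p,i}(\mu_{p,i}-\nu_{p,i})\ln\frac{\mu_{p,i}}{\nu_{p,i}},$$

which is positive except at rest points.

$(2\Rightarrow3)$ This is immediate.

$(3\Rightarrow1)$ Fix a finite $T\supseteq\{0,1\}$ and an interior law $C$. We apply Lemma 3 twice.

First take $q_1=2/3$, $q_2=1/2$, $E_2=0$ and $E_1=tE$, where $V'(C)E>0$. For small $t>0$, Equation 7 defines a small positive $\tau$. Equation 8 says that $G_1D=0$ whenever $V'(C)D=0$. Differentiating at $t=0$ gives $V''(C)(E,D)=0$ for all such $D$. The admissible $E$ form an open half-space, so this holds for all $E$.

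Every directional derivative of $V'$ is therefore a multiple of $V'$. It follows that $V'/\|V'\|$ is constant on the interior of the simplex. Thus $V=h\circ\ell$ there, with $\ell$ linear and $h$ a $C^3$ function satisfying $h'>0$.

Next take $q_1=2/3$, $q_2=3/4$ and $D=0$, and put $z=\ell(C)$. For small $\tau$, we can solve Equation 7 with $E_p$ a multiple of $D_0$. The numbers $e_p=\ell(E_p)$ then satisfy

$$e_p=\frac{\tau}{h'(z)}\ln\frac{q_p}{1-q_p}+o(\tau).$$

Equation 8 becomes $\chi(e_1,q_1)=\chi(e_2,q_2)$, where

$$\chi(e,q)=\frac{h'(z+(1-q)e)-h'(z-qe)}{e\,[(1-q)h'(z+(1-q)e)+q\,h'(z-qe)]}.$$

With all derivatives evaluated at $z$, Taylor expansion gives

$$\chi(e,q)=\frac{h''}{h'}+(1-2q)\,e\left[\frac{h'''}{2h'}-\Big(\frac{h''}{h'}\Big)^2\right]+o(e).$$

Since $\frac13\ln2\ne\frac12\ln3$, the bracket must vanish. This says that $(1/h')''=0$ at $z$, and $C$ was arbitrary. So $1/h'$ is affine, with some slope $\beta$.

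If $\beta=0$, then $V$ is affine in the law. Otherwise $e^{\beta V}$ is affine in the law. By continuity this extends to all of $\mathcal P(T)$, and $V(\delta_r)=r$ identifies $V$ as the exponential rule. The exponential value of $\frac12\delta_0+\frac12\delta_1$ is strictly increasing in $\beta$, so $\beta$ is the same for every $T$.

For the last assertion, note that the argument for a given $T$ uses smoothness only on $T$. Take $T=\{0,1\}$, and let $z$ be the probability of reward 1. The maximum rule has $h(z)=1-(1-z)^N$, and the hysteretic rule has $h(z)=Nz/(1+(N-1)z)$. Both are smooth on this $T$, and neither has $1/h'$ affine. ■

Trajectories stay away from the boundary, because each log-ratio $X$ of two probabilities satisfies $|\dot X+\tau X|\le1$. All limit points under the exponential rule are therefore rest points.

For $\beta>0$, Equation 9 is $V(L(x))$ plus $\tau/\gamma$ times the sum of the agents' Rényi entropies of order $\gamma$. If agent $p$ has $n_p$ actions, $V(L(x(t)))$ never falls more than $\tau\sum_p\ln n_p$ below its initial value.

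## 6. An Optimality Guarantee for Finite Populations

Theorem 1 still allows infinite populations to rest at a mixed state, for instance between two incompatible optima. Finite populations must eventually commit to one joint action. We show that they do so quickly, and that incremental rules lose almost no value in the process.

In this section the action sets are arbitrary measurable spaces, and the reward laws are arbitrary distributions on $[0,1]$ that depend measurably on the joint action. The rule $V$ is incremental with parameter $N$. Its definition and Equation 4 extend to such laws unchanged.

**Definition 2** *The* tournament algorithm *gives each agent $p$ a population of $K$ actions, drawn independently from a distribution $\mu_p$. It repeats the following step.*

1. *Choose an agent uniformly, and choose two of its individuals independently and uniformly.*
2. *Try each of the two with $M$ independent teams of collaborators, drawn uniformly from the other populations. Its score is $V$ of the empirical law of its $M$ rewards.*
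3. *Replace the lower scorer by a copy of the higher scorer, breaking ties with a fair coin.*

*The algorithm has* fixated *when every population contains a single action.*

The first lemma bounds the fixation time for every game, and its proof works for any scoring method. It is a finite-population counterpart of the conservation of volume in multipopulation replicator dynamics (Eshel and Akin, 1983).

**Lemma 4** *For $K\ge8$, the expected number of steps until fixation is at most $2k^2K^2\ln^2K$.*

**Proof** Regard the initial individuals as distinct types, and let $n_{p,i}$ count the descendants of type $i$. Perform the steps at the times of a Poisson process of rate $kK^2/2$. In population $p$, type $i$ then replaces type $j$ at rate $n_{p,i}n_{p,j}w_{ij}$. Here $w_{ij}+w_{ji}=1$, and $w_{ij}$ depends on the state only through the other populations.

Suppose population $p$ currently has $m_p$ types, and put $D=\sum_p(m_p-1)\ge1$. Let $\Omega$ be the set of states in which exactly these types are present. Let $\mathcal G$ be the generator of the chain killed on leaving $\Omega$, acting on functions that vanish outside $\Omega$. Put $P(n)=\prod_{p,i}n_{p,i}$, with the product over these types, and give $\Omega$ the measure $\pi=1/P$.

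We claim that $\langle f,\mathcal Gf\rangle_\pi$ does not depend on the $w_{ij}$. Fix two types $i,j$ of one population, and fix all the other counts. The remaining states form a line $n_{p,i}=1,\dots,s-1$, where $s=n_{p,i}+n_{p,j}$. Along this line, both $w=w_{ij}$ and $c=\pi(n)n_{p,i}n_{p,j}$ are constant. With $f_0=f_s=0$, the transitions along the line contribute

$$c\sum_{l=1}^{s-1}f_l\big[w(f_{l+1}-f_l)+(1-w)(f_{l-1}-f_l)\big]=c\sum_{l=1}^{s-1}(f_lf_{l+1}-f_l^2).$$

This proves the claim.

The quadratic form thus equals that of the neutral generator $\mathcal G_0$, which has all $w_{ij}=1/2$ and is self-adjoint for $\pi$. Each pair of types in a population contributes $-P$ to $\mathcal G_0P$. Therefore

$$\mathcal G_0P=-\lambda P,\qquad\lambda=\sum_p\binom{m_p}2\ge\frac{D(D+k)}{2k}.$$

Since $P$ is positive on $\Omega$, the Perron–Frobenius theorem shows that $-\lambda$ is the largest eigenvalue of $\mathcal G_0$. Hence $\langle f,\mathcal Gf\rangle_\pi\le-\lambda\|f\|_\pi^2$ for all $f$.

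Let $f_t(n)$ be the probability of remaining in $\Omega$ until time $t$, starting from $n$. Since $\dot f_t=\mathcal Gf_t$, we get $\|f_t\|_\pi\le e^{-\lambda t}\|1\|_\pi$. Also $|\Omega|\le K^D$, and any two values of $\pi$ differ by a factor of at most $K^{2D}$. It follows that

$$f_t(n)\le\sqrt{\pi(\Omega)/\pi(n)}\;e^{-\lambda t}\le K^{3D/2}e^{-\lambda t}.$$

Integrating the minimum of this bound and 1, the expected exit time is at most

$$\frac{1+\frac32D\ln K}{\lambda}\le\frac{4k\ln K}{D+k}.$$

Each exit lowers $D$ by one. Summing over $D=1,\dots,k(K-1)$ bounds the expected total time by $4k\ln^2K$. Multiplying by the rate $kK^2/2$ gives the result. ■

The second lemma is a stochastic version of the monotonicity in Theorem 1. Let $x^{(t)}$ be the empirical distributions of the populations after $t$ steps, and let $v_t=V(L(x^{(t)}))$.

**Lemma 5** *Let $K\ge4N^3$, $\lambda=K/(16N^3)$ and $\xi=N/\sqrt M$. Then*

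$$\mathbb E\big[e^{-\lambda(v_{t+1}-v_t)}\,\big|\,x^{(t)}\big]\le e^{6\lambda N\xi/K}.$$

**Proof** Condition on $x=x^{(t)}$ and on the chosen agent $p$, and write $v=v_t$. If the first chosen individual plays $i$, put $h=H(L_{p,i}(x),v)$, and let $Y$ be its score minus $v$. Define $(h',Y')$ likewise for the second individual. The two pairs are independent and identically distributed. Equation 1 gives $\mathbb Eh=0$. Put $m=\mathbb E|h|$.

By Equation 4, the score differs from $u_{p,i}$ by at most $N|H(\hat L,u_{p,i})|$, where $\hat L$ is the empirical law. The quantity $H(\hat L,u_{p,i})$ is an average of $M$ independent centered variables bounded by 1. The expected error of the score is therefore at most $\xi$.

Write $h=\kappa_i(u_{p,i}-v)$ as in Equation 4, and put $\tilde h=\kappa_iY$. Then $\mathbb E|\tilde h-h|\le\xi$. The positive and negative parts of $Y$ consequently satisfy

$$\mathbb EY_\pm\ge\mathbb E\tilde h_\pm\ge m/2-\xi .$$

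Let $r(y)=\mathbb E\operatorname{sgn}(y-Y')$, a nondecreasing function with values in $[-1,1]$. Separating the cases $Y'<0$, $Y'=0$ and $Y'>0$, and then exchanging $Y$ with $Y'$, gives

$$\mathbb E[(r(Y)-r(0))Y_+]=\Pr(Y'\ge0)\,\mathbb EY_++\tfrac12\mathbb E\big[|Y-Y'|;\,Y>0,\,Y'>0\big].$$

Adding the mirror identity for negative values yields

$$\mathbb E[(r(Y)-r(0))Y]\ge\min(\mathbb EY_+,\mathbb EY_-)\ge m/2-\xi.\tag{10}$$

Let $x^+$ be the next state and put $\Delta=H(L(x^+),v)$. Since $H(L(x),v)=0$, the number $K\Delta$ is the winner's value of $h$ minus the loser's. Thus $|\Delta|\le1/K$ and $\mathbb E|\Delta|\le2m/K$. Using symmetry, $\mathbb Eh=0$ and Equation 10,

$$K\,\mathbb E\Delta=2\mathbb E[(r(Y)-r(0))h]\ge2\mathbb E[(r(Y)-r(0))\tilde h]-4\xi\ge\frac mN-6\xi .$$

It remains to pass from $\Delta$ to the change in value. Fix a subgradient $\psi'$ with values in $[1/N,1]$, and put $\bar\kappa(x)=\mathbb E_{L(x)}\psi'(R-v)$. Convexity gives

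$$0=H(L(x^+),v_{t+1})\ge\Delta-\bar\kappa(x^+)(v_{t+1}-v).$$

Since $|\bar\kappa(x^+)-\bar\kappa(x)|\le1/K$, we obtain

$$v_{t+1}-v\ \ge\ Z:=\frac{\Delta}{\bar\kappa(x)}-\frac{N^2|\Delta|}K .$$

The bounds on $\Delta$ and the assumption $K\ge4N^3$ give

$$\mathbb EZ\ge\frac m{2NK}-\frac{6N\xi}K,\qquad|Z|\le2N|\Delta|,\qquad\mathbb EZ^2\le\frac{8N^2m}{K^2}.$$

In particular $\lambda|Z|\le1$, so

$$\mathbb Ee^{-\lambda Z}\le1-\lambda\mathbb EZ+\lambda^2\mathbb EZ^2\le1+6\lambda N\xi/K .$$

The terms containing $m$ cancel by the choice of $\lambda$. ■

**Theorem 4** *Let $\varepsilon,\delta\in(0,1)$, and choose*

$$K\ge\frac{48N^3}{\varepsilon^2}\ln\frac3\delta,\qquad S=\Big\lceil\frac{6k^2K^2\ln^2K}\delta\Big\rceil,\qquad M\ge\Big(\frac{18N^2S}{\varepsilon K}\Big)^2 .$$

*For every coordination game with $k$ agents and every $\mu=(\mu_1,\dots,\mu_k)$, with probability at least $1-\delta$ the tournament algorithm fixates within $S$ steps on a joint action $a$ with*

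$$V(L(a))\ge V(L(\mu))-\varepsilon .$$

**Proof** We bound the probabilities of three events by $\delta/3$ each.

First, Lemma 4 and Markov's inequality give this bound for the event that fixation takes more than $S$ steps.

Second, put $v_\mu=V(L(\mu))$. The variable $H(L(x^{(0)}),v_\mu)$ is an average over all ways of matching the initial individuals into $K$ disjoint teams. Each matching contributes a mean of $K$ independent centered variables whose range has length at most 1. Hoeffding's (1963) bound on the moment generating function passes to this average by convexity. With Equation 4, it gives

$$\Pr(v_0<v_\mu-\varepsilon/3)\le e^{-2K\varepsilon^2/(9N^2)}\le\delta/3 .$$

Third, the choice of $M$ gives $6N\xi S/K\le\varepsilon/3$. Iterating Lemma 5 and applying Markov's inequality yields

$$\Pr(v_S<v_0-2\varepsilon/3)\le e^{-\lambda\varepsilon/3}\le\delta/3 .$$

Outside these three events, $V(L(a))=v_S\ge v_\mu-\varepsilon$. ■

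Finally, we translate this into a guarantee on the mean reward $J(a)$ of the selected joint action.

**Corollary 1** *Run the algorithm of Theorem 4 with the hysteretic rule and $N\ge1/(\eta\varepsilon)$, where $0<\eta\le1$. If rewards are stochastic, let each trial report the average of $b\ge N^2/\varepsilon^2$ independent plays by the same team. Let $j$ be any level such that a team drawn from $\mu$ has $J\ge j$ with probability at least $\eta$. Then, with probability at least $1-\delta$, the algorithm fixates within $S$ steps on a joint action with*

$$J(a)\ge j-3\varepsilon .$$

*With the smallest admissible parameters, the total number of plays is polynomial in $k$, $1/\eta$, $1/\varepsilon$ and $1/\delta$, and does not depend on the action sets.*

**Proof** Apply Theorem 4 to the game of reported rewards, and let $v=V(L(\mu))$. If $v<j$, Jensen's inequality and the bound $\psi\ge-1/N$ give

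$$0=\mathbb E\psi(R-v)\ge\mathbb E\psi(J-v)\ge\eta(j-v)-1/N .$$

So $v\ge j-\varepsilon$ in all cases. For any joint action $a$, Equation 4 gives

$$V(L(a))\le J(a)+N\,\mathbb E|R-J(a)|\le J(a)+\varepsilon,$$

because the last expectation is at most $1/\sqrt b$, or zero for deterministic rewards. Combining these bounds with Theorem 4 proves the claim. The number of plays is at most $2MSb$, with $b=1$ in the deterministic case. ■

For example, take a game with $n$ actions per agent and uniform $\mu$. Choose $\eta=n^{-k}$, and choose $3\varepsilon$ smaller than the gap between the two highest distinct mean rewards. The algorithm then fixates on a global optimum with probability at least $1-\delta$, however many optima there are. Actions may also be complete local policies, with a play being one episode. The corollary therefore applies to episodic tasks with several states and partial observability.

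## 7. Discussion and Conclusions

The form of lenience matters as well as its amount. Each agent sees the team's reward distribution divided according to its own actions. Coevolution is free of cycles in all coordination games exactly when such divisions cannot make the agents disagree about value. Boltzmann exploration is more demanding, and among smooth rules it admits only a one-parameter family.

| Evaluation rule | Coevolutionary model | Q-learning model |
|---|---|---|
| Mean | never cycles | never cycles |
| Exponential | never cycles | never cycles |
| Hysteretic, $N>1$ | never cycles | can cycle |
| Maximum, $N\ge2$ | can cycle, and can lose almost all reward | can cycle |

Corollary 1 gives a precise form to the idea that lenience cures relative overgeneralization. With the hysteretic rule, a peak of initial probability $\eta$ is not abandoned for an appreciably lower one once the lenience is large compared with $1/\eta$. The result needs none of the earlier restrictions to two agents, a unique optimum, deterministic rewards or infinite populations.

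The results have several limits. The cycles in Theorems 1 and 3 use stochastic rewards, and we have not shown that they attract nearby trajectories. The classification in Theorem 3 assumes smoothness, and it concerns the replicator model of Q-learning rather than every asynchronous implementation. The polynomial bounds of Section 6 have high degree, and $1/\eta$ can be exponential in the number of agents. Those bounds establish that lenient coevolution is reliable, but they give no speedup over random search. Natural next questions are whether consistent rules give such a speedup in decomposable problems, and whether exponentially lenient Q-learning has a similar guarantee with single-sample updates.

## References

S. H. Chew. Axiomatic utility theories with the betweenness property. *Annals of Operations Research*, 19:273–298, 1989.

P. Coucheney, B. Gaujal, and P. Mertikopoulos. Penalty-regulated dynamics and robust learning procedures in games. *Mathematics of Operations Research*, 40(3):611–633, 2015.

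M. G. Crandall and P. H. Rabinowitz. The Hopf bifurcation theorem in infinite dimensions. *Archive for Rational Mechanics and Analysis*, 67:53–72, 1977.

E. Dekel. An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom. *Journal of Economic Theory*, 40:304–318, 1986.

I. Eshel and E. Akin. Coevolutionary instability of mixed Nash solutions. *Journal of Mathematical Biology*, 18:123–133, 1983.

T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106:746–762, 2011.

J. Green. "Making book against oneself," the independence axiom, and nonlinear utility theory. *Quarterly Journal of Economics*, 102(4):785–796, 1987.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

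M. Lauer and M. Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. In *Proceedings of ICML*, pages 535–542, 2000.

Z. Li. A unified perspective on cooperative multi-agent reinforcement learning. arXiv:2612.35016, 2026.

H. Liang, S. Mohammadi, and K. Zhang. Fictitious play when agents are not expected-utility maximizers: A geometric analysis in 2-action games. arXiv:2611.17286, 2026.

L. Matignon, G. J. Laurent, and N. Le Fort-Piat. Hysteretic Q-learning: An algorithm for decentralized reinforcement learning in cooperative multi-agent teams. In *Proceedings of IROS*, 2007.

L. Panait. Theoretical convergence guarantees for cooperative coevolutionary algorithms. *Evolutionary Computation*, 18(4):581–615, 2010.

L. Panait, K. Sullivan, and S. Luke. Lenience towards teammates helps in cooperative multiagent learning. In *Proceedings of AAMAS*, 2006.

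L. Panait, K. Tuyls, and S. Luke. Theoretical advantages of lenient learners: An evolutionary game theoretic perspective. *Journal of Machine Learning Research*, 9:423–457, 2008.

M. Rowland et al. Temporal difference and return optimism in cooperative multi-agent reinforcement learning. In *AAMAS Workshop on Adaptive and Learning Agents*, 2021.

Y. Shen, M. J. Tobia, T. Sommer, and K. Obermayer. Risk-sensitive reinforcement learning. *Neural Computation*, 26(7):1298–1328, 2014.

A. Sinha, M. Geist, and A. Mahajan. Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495, 2026.

K. Tuyls, K. Verbeeck, and T. Lenaerts. A selection-mutation model for Q-learning in multi-agent systems. In *Proceedings of AAMAS*, 2003.

S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16(2):419–441, 2006.

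E. Wei and S. Luke. Lenient learning in independent-learner stochastic cooperative games. *Journal of Machine Learning Research*, 17(84):1–42, 2016.

R. P. Wiegand. *An Analysis of Cooperative Coevolutionary Algorithms*. PhD thesis, George Mason University, 2004.

B. Yongacoglu, G. Arslan, and S. Yüksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. *IEEE Transactions on Automatic Control*, 67(10), 2022.

R. Zhang, N. Li, A. Ozdaglar, J. Shamma, and G. Zardini. Optimism as risk-seeking in multi-agent reinforcement learning. Preprint, 2025.
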